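# Lifted Contraction Metrics with Dimension Guarantees for Discrete-Time Non-Smooth Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction of a closed loop with a ReLU controller can be certified by a Jacobian-free inequality between pairs of nearby states. However, this inequality can fail for every continuous metric even when the system is incrementally exponentially stable. This paper asks how many coordinates must be introduced before it holds. We prove that every such ReLU system on a bounded subset of $\mathbb R^n$ becomes a Euclidean contraction, at any rate above its true rate, under a bi-Lipschitz map into $\mathbb R^{200n^2}$. The dimension does not depend on the size of the controller, the overshoot, or the rate. For Lipschitz dynamics that are nondegenerate at the equilibrium, $200n$ coordinates suffice. In general, $n$ coordinates do not. Finally, no bound in terms of $n$ is possible if the coordinates are computed by a finite neural network. For a planar system with one neuron, certifying the true rate within a factor $e^\epsilon$ takes $\Theta(\log(1/\epsilon))$ network outputs.

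## 1. Introduction

Contraction analysis proves that trajectories approach one another by exhibiting a metric that the dynamics shrink (Lohmiller and Slotine, 1998). Such metrics can now be learned and formally verified (Fitzsimmons and Liu, 2024; Preciado, 2026), or computed from matrix inequalities for structured networks (Gokhale et al., 2026). To accommodate ReLU controllers, Li et al. (2025, 2026) use the condition

$$\|f(x)-f(y)\|_{M(f(x))}\le \rho\,\|x-y\|_{M(x)}\quad\text{for all nearby }x,y,\tag{1}$$

where $M$ is a continuous field of positive definite matrices. For smooth systems, contraction is equivalent to incremental exponential stability (Tran et al., 2018). For non-smooth systems, (1) is only sufficient, as Section 5.2 illustrates.

Since (1) involves no derivatives, it remains meaningful after a non-smooth change of variables $\phi:\mathbb R^n\to\mathbb R^N$. We ask: *how large must $N$ be for the condition to hold at nearly the true rate?* Existing results leave this open. First, coordinate changes and Koopman embeddings of contracting systems have been developed under smoothness assumptions (Yi and Manchester, 2021; Fan et al., 2021; Jaffe et al., 2024). Second, the classical construction for Lipschitz maps stacks future states (Goebel and Kirk, 1990; Geiselhart et al., 2014). Its dimension grows without bound as the overshoot increases or the rate approaches the true one. Generic projections in the manner of Takens (1981) can retain injectivity, but they distort distances and can destroy the contraction inequality.

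We overcome this by storing only a few future states, together with scalar clocks that indicate when they occur. Our contributions are as follows.

- We prove that **the number of coordinates can be bounded by the state dimension alone**: $200n^2$ for ReLU systems and $200n$ for nondegenerate Lipschitz systems (Theorem 2). We know of no earlier bound of this kind.
- We show that **extra coordinates are necessary**. In every dimension $n\ge2$, all bi-Lipschitz changes of variables in $\mathbb R^n$ can miss the true rate by an arbitrarily large factor (Theorem 8).
- We show that **finite networks admit no such bound**, and determine the optimal number of outputs, up to constants, for a one-neuron system (Theorem 9).

## 2. Preliminaries

**Notations.** We study a Lipschitz map $f:\mathcal X\to\mathcal X$, where $0\in\mathcal X\subset\mathbb R^n$ and $f(0)=0$, and write $x_j=f^j(x)$. A *ReLU system* is the restriction of a continuous piecewise affine map of $\mathbb R^n$ with finitely many pieces. The Euclidean norm is $|\cdot|$, and $\|v\|_M=\sqrt{v^\top Mv}$. Standard basis vectors are $\mathbf e_0,\mathbf e_1,\dots$. We put $t_+=\max(t,0)$ and $[t]=\min(1,t_+)$. For a given pair $x,y$, we abbreviate

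$$\Delta h=h(x)-h(y),\qquad \Delta^+h=h(f(x))-h(f(y)).$$

**Contraction Metrics and Lifts.** The *true rate* is $\lambda_*=\lim_j\operatorname{Lip}(f^j)^{1/j}$. Incremental exponential stability means $\lambda_*<1$.

**Definition 1 (Lift).** A bi-Lipschitz map $\phi:\mathcal X\to\mathbb R^N$ is a **lift** of dimension $N$ and rate $\rho$ if there are $r>0$ and a continuous field $M$ of positive definite $N\times N$ matrices on $\mathcal X$ such that

$$\|\Delta^+\phi\|_{M(f(x))}\le\rho\|\Delta\phi\|_{M(x)}\quad\text{whenever }|x-y|\le r.$$

The lift is **Euclidean** if this holds with $M=I$ for all $x,y$.

Condition (1) says that the identity is a lift. A Euclidean lift with $\rho<1$ provides the contraction metric $|\phi(x)-\phi(y)|$ and proves $\lambda_*\le\rho$. By Kirszbraun's extension theorem, it also realizes $f$ as the restriction of a $\rho$-Lipschitz self-map of $\mathbb R^N$. The classical example is the *delay lift* $(x,\rho^{-1}x_1,\dots,\rho^{1-K}x_{K-1})$, which is valid when $\operatorname{Lip}(f^K)\le\rho^K$.

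Our upper bounds give Euclidean lifts, while our lower bounds allow any $M$. The link is the following observation. Put $\psi=M(0)^{1/2}(\phi-\phi(0))$. By continuity of $M$, for each $\rho'>\rho$,

$$|\Delta^+\psi|\le\rho'|\Delta\psi|\quad\text{for all }x,y\text{ sufficiently near }0.\tag{2}$$

**Collapses.** A step is a *$\delta$-collapse* if $0<|x_{j+1}|<\delta|x_j|$. We say that $f$ has *collapse number at most $s$* if, for every $K$, there is $\delta\in(0,1)$ such that any $K$ consecutive steps of any orbit contain at most $s$ $\delta$-collapses.

## 3. Lifts for Non-Smooth Dynamics

In this section, we state the dimension bound and reduce it to a construction for systems with few collapses.

**Theorem 2.** *Let $\mathcal X$ be bounded and $\lambda_*<\rho<1$.*

*(a) If $f$ is a ReLU system, it has a Euclidean lift of rate $\rho$ and dimension at most $200n^2$.*

*(b) If $\liminf_{x\to0}|f(x)|/|x|>0$, it has one of dimension at most $200n$.*

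Part (b) covers a smooth plant with a ReLU controller whenever the one-sided linearizations at the equilibrium are nonsingular. This includes Euler discretizations with a small enough step. Its order in $n$ is optimal, since $N\ge n$ when $\mathcal X$ has interior. Both parts follow from the next result, proved in Section 4.

**Theorem 3.** *If $f$ has collapse number at most $s$ and $\lambda_*<\rho<1$, then $f$ has a Euclidean lift of rate $\rho$ and dimension*

$$N=(18s+48)(2n+1)+n+1.$$

**Lemma 4.** *The collapse number is at most $n$ in case (a) and at most $1$ in case (b). For a positively homogeneous ReLU system on any domain, it is at most $n-1$.*

**Proof:** In the homogeneous case, $x_{j+1}=A_jx_j$ with $A_j$ drawn from a finite set of matrices. Put $U_0=\mathbb R^n$ and $U_{j+1}=A_jU_j$, so that $x_j\in U_j$. Over all orbits, only finitely many pairs $(U_j,A_j)$ occur with $j<K$. Take $\delta$ below the least singular value of every injective restriction $A_j|_{U_j}$. Each $\delta$-collapse then lowers $\dim U_j$ and leaves it positive, so there are at most $n-1$.

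Now let $\mathcal X$ be bounded. Since $\sup_j\operatorname{Lip}(f^j)<\infty$, for small $\delta$ every orbit stays in a prescribed neighborhood of $0$ after its first $\delta$-collapse. In case (a), choose a neighborhood where every piece of $f$ is linear, and apply the preceding argument. In case (b), choose one where no further collapse is possible. ∎

**Proof of Theorem 2:** Substituting $s=n$ and $s=1$ in Theorem 3 gives $N=36n^2+115n+49$ and $N=133n+67$, respectively. ∎

## 4. Construction of the Lift

We first attach a contracting block of coordinates to each of infinitely many level sets of a Lyapunov function. We then pack all blocks almost isometrically into a fixed space, and finally append a weighted copy of the state.

Three ideas are borrowed. Sparse markers along orbits come from dynamical embedding theory (Lindenstrauss, 1999). Reusing coordinates across scales comes from Assouad (1983). Weighting a metric by a Lyapunov function is standard in contraction analysis (Giesl et al., 2022).

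### 4.1. Clocks and Records

Fix $\lambda_*<\lambda<\nu<\rho$ and $L\ge1$ with $\operatorname{Lip}(f^j)\le L\lambda^j$ for all $j$. The function $V(x)=\sup_j\lambda^{-j}|x_j|$ is $L$-Lipschitz, and

$$|x|\le V(x)\le L|x|,\qquad V(f(x))\le\lambda V(x).$$

We will choose $\eta\in(0,1)$, an integer $K\ge2$, and $\theta\in(0,\lambda)$, in that order. Constants $C$ depend only on $L,\lambda,\nu,\rho,s$. In particular, they are independent of $K$ and $\theta$.

For each *level* $m\in\mathbb Z$, define

$$\beta_m(x)=\left[\frac{\theta^{-m}V(x)-\lambda}{1-\lambda}\right],\qquad \tau_m(x)=\sum_{j\ge0}\beta_m(x_j),\qquad R_m(x)=\theta^m\nu^{-\tau_m(x)}.$$

If $\beta_m(x)<1$, then $\beta_m(f(x))=0$. Hence

$$\beta_m(x_j)=[\tau_m(x)-j],\qquad \tau_m(f(x))=(\tau_m(x)-1)_+.\tag{3}$$

Thus the *clock* $\tau_m$ counts down the time until $V$ passes $\theta^m$. It is nondecreasing in $m$, and at each point it vanishes for all sufficiently negative $m$.

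The decay of $V$ gives $\tau_{m+1}\le\tau_m+2+\log\theta/\log\lambda$. Therefore

$$R_{m+1}(x)\le\omega R_m(x),\qquad \omega=\nu^{-2}\theta^{1-\log\nu/\log\lambda}.\tag{4}$$

Here $\omega\to0$ as $\theta\to0$, and we require $\omega\le1/2$. For a pair $x,y$, write $R_m=\max(R_m(x),R_m(y))$. These numbers also satisfy (4).

We say that $x,y$ *agree at level $m$* if $|\Delta\tau_m|\le1/6$. By (3), their images then agree as well. The step at $z$ *crosses level $m$* if $1/3\le\tau_m(z)\le5/3$. Equivalently, the interval from $V(f(z))$ to $V(z)$ meets the *gate*

$$\Gamma_m=\left\{v:\ \tfrac13\le\tfrac{\theta^{-m}v-\lambda}{1-\lambda}\le\tfrac23\right\}.$$

Let $b(t)=[12t-1]$, which is $0$ for $t\le1/12$ and $1$ for $t\ge1/6$. We record the state just after a crossing by

$$u_m(z)=b(\beta_m(z))\;b\big(1-\beta_m(f(z))\big)\;b\big(\beta_{m+1}(f(z))\big)\;f(z).$$

The block of level $m$ is $\phi_m=(E_m,\eta Y_m)\in\mathbb R^{2n+1}$, where

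$$E_m(x)=\theta^m\sum_{j\ge0}\nu^{-j}\beta_m(x_j),\qquad Y_m(x)=\sum_{j\ge0}\nu^{-j}\,\mathbf e_{j\bmod2}\otimes u_m(x_j).$$

Finally, put $D=D(x,y)=\big(\sum_m|\Delta\phi_m|^2\big)^{1/2}$.

**Lemma 5.** *The following hold for all $x,y$.*

*(a) $|\phi_m(x)|\le CR_m(x)$ and $|\Delta E_m|\ge\nu^2R_m\min(1,|\Delta\tau_m|)$.*

*(b) $|\Delta^+\phi_m|\le(\nu+C\eta)|\Delta\phi_m|$.*

*(c) $D\le C|x-y|$. If $\tau_l(x),\tau_l(y)\ge J+1$ for an integer $J\ge0$, then*
$$\sum_{m\ge l}|\Delta\phi_m|\le C\nu^{-J}|x_J-y_J|.$$

*(d) Suppose that the step at $x_j$ crosses some level, that $\tau_l(x_j)>5/3$, and that $x,y$ agree at all levels $m\le l$. Then $D\ge\eta\nu^{-j}|x_{j+1}-y_{j+1}|$.*

**Proof:** (a) By (3), $E_m=\theta^m\int_0^{\tau_m}\nu^{-\lfloor t\rfloor}dt$. This gives $E_m(x)\le CR_m(x)$ and the lower bound. Moreover $|u_m|\le\theta^m$, and $u_m(x_j)\ne0$ only if

$$\tfrac1{12}<\tau_m(x)-j<\tfrac{23}{12}.\tag{5}$$

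Hence $|Y_m(x)|\le CR_m(x)$.

(b) All differences $\beta_m(x_j)-\beta_m(y_j)$ have the same sign, so

$$|\Delta E_m|=\theta^m|\Delta\beta_m|+\nu^{-1}|\Delta^+E_m|.\tag{6}$$

Suppose $x,y$ agree at level $m$. The times satisfying (5) for either point then lie in an open interval of length $2$, so they have distinct parities. Consequently

$$|\Delta Y_m|^2=\sum_j\nu^{-2j}|u_m(x_j)-u_m(y_j)|^2.\tag{7}$$

The same identity holds for the images, which gives $|\Delta^+Y_m|\le\nu|\Delta Y_m|$. If $x,y$ do not agree, then $|\Delta^+Y_m|\le CR_m\le C|\Delta E_m|$ by (3) and the estimates in (a). Together with (6), either case yields (b).

(c) Write $u_m(z)=b(\beta_m(z))U(f(z))$, where

$$U(z)=b(1-\beta_m(z))\,z-\big(1-b(\beta_{m+1}(z))\big)\,z.$$

This is valid because $\beta_{m+1}<1$ forces $\beta_m=0$. Each term is $z$ times a $C/a$-Lipschitz cutoff vanishing for $|z|\ge a$, with $a=\theta^m$ or $a=\theta^{m+1}$. Thus $U$ is $C$-Lipschitz. Since $|U|\le\theta^m$, so is $u_m$.

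At any point, at most two of the $u_m$ are nonzero. Also, the intervals of values of $V$ on which different $\beta_m$ vary are disjoint. It follows that

$$\sum_m\big(\theta^m|\Delta\beta_m|+|\Delta u_m|\big)\le C|x-y|.$$

Apply this at $x_j,y_j$, multiply by $\nu^{-j}$, and sum over $j\ge J$, using $|x_j-y_j|\le L\lambda^{j-J}|x_J-y_J|$. Taking $J=0$ gives the first claim. Under the hypothesis of the second, the times $j<J$ contribute nothing to $\Delta\phi_m$ for $m\ge l$.

(d) Let $m<l$ be the largest level crossed at $x_j$. The three arguments of $b$ in $u_m(x_j)$ are at least $1/3$, the last because $\tau_{m+1}(x_j)>5/3$. By agreement, those in $u_m(y_j)$ are at least $1/6$. So $u_m=f$ at both points, and (7) applies. ∎

We now fix $\eta$ so that $\rho_1:=\nu+C\eta<\rho$ in (b). Then $D(f(x),f(y))\le\rho_1D(x,y)$.

### 4.2. Packing the Levels

The key fact is that only $O(s)$ blocks matter for any given pair. Put $T=2s+5$. Define a Lipschitz curve of unit vectors $e:[0,\infty)\to\mathbb R^{3T+1}$ by $e(i/3)=\mathbf e_i$ for $0\le i\le3T$, joining consecutive points by quarter circles and keeping $e$ constant after $T$. Then

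$$e(t)\perp e(t')\quad\text{whenever }t+\tfrac23\le t'\le T.\tag{8}$$

Each block is placed in a direction determined by the clocks of the preceding levels:

$$\mu_m(x)=\sum_{l<m}[\tau_l(x)-\tau_{l-1}(x)],\qquad \xi_m(x)=e(\mu_m(x))\otimes\mathbf e_{m\bmod3},$$

$$\Psi(x)=\sum_m\xi_m(x)\otimes\phi_m(x)\ \in\ \mathbb R^{3(3T+1)(2n+1)}.$$

The series converges by (4) and Lemma 5(a), since $\phi_m(x)=0$ when $\tau_m(x)=0$.

**Lemma 6.** *Let $\delta$ correspond to $K$ in the definition of the collapse number, and let $\theta\le\lambda\delta^K/L$. Put $\zeta=\omega+(\lambda/\nu)^K$. Then, for all $x,y$,*

$$\big||\Delta\Psi|-D\big|\le C\zeta D.$$

**Proof:** We may assume $x\ne0$. Let $j_0$ be the first time at which the orbit of $x$ crosses a level. It exists because $V(x_j)\to0$. Let $k$ be the least level at which $x,y$ do not agree, and set

$$J=j_0+1+K,\qquad \ell=\sup\{m:\tau_m(x)\le J\},\qquad m_*=\min(k,\ell+1).$$

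Each of $k,\ell,m_*$ may be $+\infty$.

*Step 1: the levels beyond $m_*$ are negligible.* We claim

$$\sum_{m>m_*}|\Delta\phi_m|\le C\zeta D.\tag{9}$$

If $m_*=\infty$, there is nothing to prove. If $m_*=k<\infty$, then (4) and Lemma 5(a) bound the sum by $C\omega R_k\le C\omega D$. Otherwise $x,y$ agree at all levels up to $\ell+1$, and both clocks at level $\ell+1$ exceed $J-1$. Lemma 5(c) and (d), with $l=\ell+1$, bound the sum by

$$C\nu^{-J}|x_{J-2}-y_{J-2}|\le C(\lambda/\nu)^K\nu^{-j_0}|x_{j_0+1}-y_{j_0+1}|\le C(\lambda/\nu)^KD.$$

*Step 2: $\mu_m(x)\le T$ for $m\le m_*$.* Consider the bands $I_l=(\lambda\theta^l,\theta^{l-1})$. They cover $(0,\infty)$, and each meets only its two neighbors. For any state $z$,

$$\tau_l(z)>\tau_{l-1}(z)\ \Longrightarrow\ V(z_j)\in I_l\text{ for some }j<\tau_l(z),\tag{10}$$

because $\beta_l(z_j)>\beta_{l-1}(z_j)$ for some $j$. So $\mu_m(x)$ is at most the number of bands met by $V(x_0),\dots,V(x_{J-1})$.

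No gate is crossed before time $j_0$. Hence $V(x_0),\dots,V(x_{j_0})$ lie in one band and meet at most three. Cut the nonzero states among $x_{j_0+1},\dots,x_{j_0+K}$ at the $\delta$-collapses. This leaves at most $s+1$ runs. Within a run, the ratio of the least to the greatest value of $V$ is at least $\delta^K/L\ge\theta/\lambda$, so the run meets at most two bands. The total is at most $3+2(s+1)=T$.

*Step 3: the vectors $\xi_m(x)$ with $m\le m_*$ and $\Delta\phi_m\ne0$ are orthonormal.* It suffices to consider $m<m'\le m_*$ with $m\equiv m'\pmod3$. Then $x,y$ agree at all levels up to $m+2$.

Suppose a state $z$ has $\tau_m(z)=\tau_{m+1}(z)$. Then $\beta_m(z_j)=\beta_{m+1}(z_j)$ for all $j$, and this common value must be $0$ or $1$. Thus $Y_m(z)=0$ and $\tau_m(z)$ is an integer. If this held for both $x$ and $y$, agreement would give $\Delta\phi_m=0$.

Therefore, by (10), one of the two orbits has $V(z_j)\in I_{m+1}$ at some time. At that time $\beta_{m-1}(z_j)=0$ and $\beta_{m+2}(z_j)=1$, so $\tau_{m+2}(z)-\tau_{m-1}(z)\ge1$. By agreement,

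$$\mu_{m'}(x)-\mu_m(x)\ge[\tau_{m+2}(x)-\tau_{m-1}(x)]\ge\tfrac23.$$

Orthogonality follows from (8) and Step 2.

*Step 4: the directions vary negligibly.* Step 3 shows that at most $3(3T+1)$ levels $m\le m_*$ have $\Delta\phi_m\neq0$. With (9), this gives $\sum_m|\Delta\phi_m|\le CD$. Now write

$$\Delta\Psi=\sum_m\xi_m(x)\otimes\Delta\phi_m+\sum_m\Delta\xi_m\otimes\phi_m(y).$$

By Steps 1 and 3, the norm of the first sum is within $C\zeta D$ of $D$. We also have $|\Delta\mu_m|\le2\sum_{l<m}\min(1,|\Delta\tau_l|)$. By (4) and Lemma 5(a), the second sum therefore has norm at most

$$C\sum_l\min(1,|\Delta\tau_l|)\sum_{m>l}R_m\le C\omega\sum_l|\Delta\phi_l|\le C\omega D.\qquad∎$$

Choose $K$ large and then $\theta$ small. Lemma 6 gives, for some $\rho_2\in(\nu,\rho)$,

$$\tfrac12D\le|\Delta\Psi|\le2D,\qquad |\Delta^+\Psi|\le\rho_2|\Delta\Psi|.\tag{11}$$

### 4.3. Recovering the State

The map $\Psi$ need not be injective. We append the state with a weight that decays quickly between gates and is restored inside them.

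For $p\ge1$, choose a positive, locally Lipschitz function $w$ on $(0,\infty)$ such that $w(\theta v)=w(v)$, and $w(v)=v^p$ between $\Gamma_1$ and $\Gamma_0$. Define

$$Z(x)=w(V(x))\,(V(x),x)\in\mathbb R^{n+1},\qquad Z(0)=0.$$

From now on, constants $C'$ may depend on all parameters chosen so far, including $p$.

**Lemma 7.** *For large $p$, the map $Z$ is Lipschitz and satisfies*

$$|x-y|\le C'(|\Delta Z|+D),\qquad |\Delta^+Z|\le\nu|\Delta Z|+C'D.$$

**Proof:** Assume $V(x)\ge V(y)$, and let $\mathcal I$ be the closed interval between these values. The weight is bounded above and away from zero, and $|w'(v)|\le C'/v$. Hence, for $y\neq0$,

$$|w(V(x))-w(V(y))|\,V(y)\le C'|\Delta V|.$$

The product rule now shows that $Z$ is Lipschitz and that $|x-y|\le C'(|\Delta Z|+|\Delta V|)$. Both estimates are immediate when $y=0$.

If $\mathcal I$ meets no gate, the first coordinate of $Z$ gives $|\Delta V|\le C'|\Delta Z|$. Otherwise, let $l$ be the least level whose gate meets $\mathcal I$, so that $V(x)<\theta^{l-1}$. If $|\Delta\beta_l|>1/6$, then (6) gives $D\ge\theta|\Delta V|/6$. If not, both values of $\beta_l$ lie between $1/6$ and $5/6$, and $|\Delta V|=(1-\lambda)\theta^l|\Delta\beta_l|\le D$. This proves the first inequality. For the second, we consider three cases.

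*Case 1: the step at $x$ or at $y$ crosses a level.* It suffices to show $|f(x)-f(y)|\le C'D$. Let $v=\max(V(f(x)),V(f(y)))$. We may assume $v>0$, and we choose $m$ with $\theta^m\le v<\theta^{m-1}$. If $x,y$ fail to agree at some level at most $m$, Lemma 5(a) gives $v\le C'D$, which suffices. Otherwise, one clock at level $m$ is at least $2$, so both exceed $5/3$. Then Lemma 5(d) applies with $j=0$, after exchanging $x$ and $y$ if necessary.

*Case 2: neither step crosses, but $\mathcal I$ meets a gate.* With $l$ as above, $\tau_l(x)>5/3$ and $\tau_l(y)<1/3$. Lemma 5(a) gives $V(x)\le C'D$, which again suffices.

*Case 3: neither step crosses, and $\mathcal I$ meets no gate.* The values of $V$ at $x,y,f(x),f(y)$ then lie between the same two gates. There, $Z$ is a constant multiple of $Z_0=(V^{p+1},V^px)$. Put $v=V(x)$. Since $|y|\,|\Delta V^p|\le|\Delta V^{p+1}|$, we have $v^p|x-y|\le2|\Delta Z_0|$. On $\{V\le\lambda v\}$, the map $Z_0$ is $Cp(\lambda v)^p$-Lipschitz. Hence

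$$|\Delta^+Z_0|\le Cp\lambda^p|\Delta Z_0|\le\nu|\Delta Z_0|$$

for large $p$. ∎

**Proof of Theorem 3:** Put $\phi=(\Psi,\alpha Z)$ with $\alpha>0$. Its dimension is $3(3T+1)(2n+1)+n+1=N$. It is bi-Lipschitz by Lemma 5(c), (11), and Lemma 7. The last two also give $|\Delta^+\phi|\le(\rho_2+C'\alpha)|\Delta\phi|$. Take $\alpha$ small. ∎

**Remark:** If $f$ is positively homogeneous, this lift satisfies $\phi(\theta^3x)=\theta^3\phi(x)$. It repeats one pattern on infinitely many annuli around the equilibrium. Theorem 9 shows that some oscillation across scales is unavoidable.

## 5. Examples

We now give two ReLU systems that show the limits of Theorem 2. The first needs extra coordinates. The second separates finite networks from general lifts, as summarized in Table 1.

| Type of lift | Dimension at rate $e^\epsilon\lambda_*$, as $\epsilon\to0$ |
|---|---|
| Identity, as in (1) | no metric exists |
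| Delay lift | $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ |
| Best finite network | $\Theta(\log\epsilon^{-1})$ |
| Theorem 3 | at most $333$ |

*Table 1: Lifts of the one-neuron system of Section 5.2.*

### 5.1. A System That Needs Extra Coordinates

**Star System.** Take distinct unit vectors $a_1,\dots,a_k\in\mathbb R^n$. On the open unit ball, define

$$f(x)=\lambda\sum_{i=1}^k\big(a_i^\top x-B\|x-(a_i^\top x)a_i\|_1\big)_+\,a_i,$$

with $B$ so large that at most one summand is nonzero at any point. The image lies in the union of the $k$ rays, on which $f$ is multiplication by $\lambda$. So $f^j=\lambda^{j-1}f$ and $\lambda_*=\lambda$.

**Theorem 8.** *Let $n\ge2$ and $0<\lambda<\rho<1$. For large $k$, the star system has no lift of dimension $n$ and rate $\rho$.*

**Proof:** Suppose it has one, and apply (2) with $\rho'=(1+\rho)/2$. By invariance of domain, $F=\psi\circ f\circ\psi^{-1}$ is defined and $\rho'$-Lipschitz on a ball about $0$. For small $u>0$, this ball contains all points $z_{i,j}=\psi(u\lambda^ja_i)$ with $j\ge0$. Their norms are comparable to $\lambda^j$.

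For $i\ne i'$, the image under $F$ of the segment from $z_{i,j}$ to $z_{i',j'}$ must pass through $0$, since the rays meet only there. Hence

$$|z_{i,j+1}|+|z_{i',j'+1}|\le|z_{i,j}-z_{i',j'}|.\tag{12}$$

Call $z_{i,j}$ *slow* if $|z_{i,j+1}|\ge\lambda^2|z_{i,j}|$. The norms decrease in $j$ and are comparable to $\lambda^j$, so each ray has at least $J/2-O(1)$ slow points with $j<J$.

Put $\kappa=\min(\lambda^2,1-\rho')$. Distinct slow points satisfy $|z-z'|\ge\kappa\max(|z|,|z'|)$. This follows from (12) for different rays and from $|z_{i,j+1}|\le\rho'|z_{i,j}|$ for the same ray. By comparing volumes, a shell $\lambda t<|z|\le t$ holds at most $(1+2/(\kappa\lambda))^n$ slow points. The points with $j<J$ lie in $J+O(1)$ such shells. Letting $J\to\infty$ gives $k\le2(1+2/(\kappa\lambda))^n$. ∎

### 5.2. A System That Needs Many Network Outputs

**One-Neuron System.** For $0<\lambda<1$, consider on $\mathbb R^2$

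$$f=\lambda g,\qquad g(p,q)=\big(q,(2q-p)_+\big).$$

Let $p_l(x)$ be the first coordinate of $g^l(x)$. It moves at constant speed and stops if it reaches zero:

$$p_l=\big(p_i+(l-i)(p_{i+1}-p_i)\big)_+\qquad(l\ge i\ge2).\tag{13}$$

Thus $\operatorname{Lip}(g^l)=\Theta(l)$ and $\lambda_*=\lambda$.

Let $A_0$ and $A_1$ be the matrices of $g$ with the neuron off and on. Then $A_0A_1^4$ has eigenvalue $-4$. By (2), condition (1) forces both $\lambda A_0$ and $\lambda A_1$ to have norm at most $\rho$ in a common norm, so $\rho\ge4^{1/5}\lambda$. For $\lambda\ge0.76$, no continuous $M$ certifies this system through (1).

Call a lift *regular* if it has all one-sided directional derivatives at $0$. Every finite network with piecewise $C^1$ activations has these derivatives.

**Theorem 9.** *Let $\rho=e^\epsilon\lambda<1$ with $0<\epsilon\le1/2$. Every regular lift of the one-neuron system with rate $\rho$ has*

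$$N\ge\tfrac1{48}\log_2(1/\epsilon).$$

*Conversely, some finite ReLU network is a Euclidean lift of rate $\rho$ with $N=O(\log(1/\epsilon))$.*

In particular, as $\lambda\to1$, certifying any rate below one takes $\Theta(\log\frac1{1-\lambda})$ network outputs. Below, $\gamma=e^{-\epsilon}$, so that $f=\rho\gamma g$.

**Proof of the lower bound:** The map $\psi_0(x)=\lim_{t\downarrow0}\psi(tx)/t$ is positively homogeneous and bi-Lipschitz. By (2), $F=\psi_0\circ(\gamma g)\circ\psi_0^{-1}$ is $1$-Lipschitz and positively homogeneous on the cone $\psi_0(\mathbb R^2)$.

Put $z_j=\gamma^{-j}\psi_0(j,j-1)$ for $j\ge1$, and $z_j=0$ for $j\le0$. Then $F(z_j)=z_{j-1}$. The norms $t_j=|z_j|$ are nondecreasing, positive for $j\ge1$, and $O(je^{\epsilon j})$.

For each integer $1\le h<1/\epsilon$, we find a direction that survives for about $h$ steps. Let $j$ maximize $t_je^{-j/h}$, and let $i$ minimize $t_ie^{-2i/h}$ over $j\le i\le j+2h$. Then

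$$t_je^{-2i/h}\le t_ie^{-2i/h}\le t_{j+2h}e^{-2(j+2h)/h}\le t_je^{-2(j+h)/h},$$

so $i\ge j+h$. The two extremal choices show that the unit vector $v_h=z_i/t_i$ satisfies

$$|F^k(v_h)|\le e^{2-k/h}\quad(k\ge0),\qquad |F^k(v_h)|\ge e^{-2k/h}\quad(0\le k\le h).$$

For unit vectors $v,v'$ in the cone and $a>0$, we have $|av-v'|\ge|aF^k(v)-F^k(v')|$. Squaring and optimizing over $a$ gives

$$\langle v,v'\rangle\le|F^k(v)|+\sqrt{1-|F^k(v')|^2}.$$

For an integer $d\ge1$ and $h'=4096^dh<1/\epsilon$, take $k=64^dh$. This yields

$$\langle v_h,v_{h'}\rangle\le e^{2-64^d}+2\cdot8^{-d}\le3\cdot8^{-d}.$$

Let $P$ be the Gram matrix of the $v_h$, as $h$ runs over the powers of $4096$ below $1/\epsilon$. Its size is $Q\ge\frac1{12}\log_2(1/\epsilon)$. Its positive entries sum to at most $2Q$. The sum of all entries is nonnegative, so $\sum P_{ij}^2\le\sum|P_{ij}|\le4Q$. The standard trace bound on rank (see Alon, 2009) now gives

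$$N\ge\operatorname{rank}P\ge\frac{(\operatorname{tr}P)^2}{\operatorname{tr}P^2}\ge\frac Q4.\qquad∎$$

**Proof of the upper bound:** We may assume $\epsilon\le1/100$. In this proof, $c,C>0$ are absolute constants. Define

$$\Phi_k(x)=\sum_{l\ge k}\gamma^lp_l(x),\qquad\text{so that}\quad\Phi_k\circ(\gamma g)=\Phi_{k+1}.$$

Fix $x,y$, and put

$$d_l=\Delta p_l,\quad H_k=\Delta\Phi_k,\quad S=\sum_{k\ge0}H_k^2,\quad G_k=H_k^2-H_{k+1}^2=\gamma^kd_k(H_k+H_{k+1}).$$

Summation by parts gives $\sum_k(k+1)G_k=S$. We show that this sum stays positive when it is sampled on a geometric mesh.

*A local estimate.* Let $k\ge100$ and $S_k=\sum_{k/2\le l\le k}H_l^2$. By (13), the sequence $(d_l)_{l\ge2}$ has at most three affine pieces. So it is affine on an integer interval $I$ between $k/2$ and $k$ of length at least $k/7$. Let $\sigma=\max_I|d_l|$.

On a quarter of $I$, the values $d_l$ have constant sign and size at least $\sigma/2$. There $H_l$ is monotone with increments at least $\gamma^k\sigma/2$, so $S_k\ge c\gamma^{2k}\sigma^2k^3$. Now apply (13) with $i=\min I$. Since $t\mapsto t_+$ is $1$-Lipschitz,

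$$|d_l|\le|d_i+(l-i)(d_{i+1}-d_i)|\le C\sigma l/k\le C\gamma^{-k}k^{-5/2}\,l\sqrt{S_k}\qquad(l\ge i).\tag{14}$$

*The tail.* Take $k=\lceil1/\epsilon\rceil$ in (14). For $l\ge k$, we obtain $|H_l|\le C\epsilon^{3/2}l\gamma^l\sqrt S$ and $|G_l|\le C\epsilon^4l^2\gamma^{2l}S$. Hence there is an absolute constant $B\ge2$ with

$$\sum_{l\ge B/\epsilon}(l+1)|G_l|\le S/4.\tag{15}$$

*The variation.* Let $100\le k\le2B/\epsilon$. Some $l\in I$ has $|H_l|\le C\sqrt{S_k/k}$. Combining this with (14), for $k\le l\le2k+1$ we get

$$|d_l|\le Ck^{-3/2}\sqrt{S_k},\qquad |H_l|\le Ck^{-1/2}\sqrt{S_k}.$$

The total variations on this range obey the same bounds, because $d$ has at most three affine pieces and $|H_{l+1}-H_l|\le|d_l|$. So the variation of $G$ between $k$ and $2k$ is at most $CS_k/k^2$. Summing over $k=100\cdot2^j$ gives

$$\sum_{100\le l<2B/\epsilon}l^2|G_{l+1}-G_l|\le CS.\tag{16}$$

*The network.* For $0<\kappa\le1/100$, set $k_0=0$ and $k_{i+1}=k_i+1+\lfloor\kappa k_i\rfloor$, stopping at the first $k_N\ge B/\epsilon$. Let $w_i=\sum_{k_i\le k<k_{i+1}}(k+1)$. Whenever $k_{i+1}>k_i+1$, we have $k_i\ge100$ and $w_i\le C\kappa k_i^2$. By (16),

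$$\Big|\sum_{i<N}w_iG_{k_i}-\sum_{k<k_N}(k+1)G_k\Big|\le C\kappa S\le S/4$$

for a small absolute $\kappa$. Then $N=O(\log(1/\epsilon))$, and by (15) the map $\phi=(\sqrt{w_i}\,\Phi_{k_i})_{i<N}$ satisfies

$$|\Delta\phi|^2-\rho^{-2}|\Delta^+\phi|^2=\sum_{i<N}w_iG_{k_i}\ge S/2.$$

The mesh contains $0,1,2$, and $x=(\Phi_0-\Phi_1,\ \gamma^{-1}(\Phi_1-\Phi_2))$. So $\phi$ is bi-Lipschitz and $S\ge c|x-y|^2$. Finally, truncating the series $\Phi_k$ far enough out changes $\phi$ by a map with arbitrarily small Lipschitz constant. The truncated map is a finite ReLU network, remains bi-Lipschitz, and still satisfies $|\Delta^+\phi|\le\rho|\Delta\phi|$. ∎

## 6. Conclusion

We have shown that the Jacobian-free contraction condition captures every incrementally exponentially stable ReLU system on a bounded domain, at any rate above the true one, after a lift of dimension $O(n^2)$. Extra coordinates are necessary, and finite networks cannot attain any bound in terms of $n$ alone.

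These results concern dimension. The lift may be badly conditioned, and we make no claim about verification time. It remains open where the optimal dimension for ReLU systems lies between $n+1$ and $O(n^2)$, and whether arbitrary Lipschitz systems admit a bound without the hypothesis on collapses.

## References

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 111, 1983.

F. Fan, B. Yi, D. Rye, G. Shi, and I. R. Manchester. Learning stable Koopman embeddings. arXiv:2110.06509, 2021.

M. Fitzsimmons and J. Liu. Computation and formal verification of neural network contraction metrics. *IEEE Control Systems Letters*, 2024.

R. Geiselhart, R. H. Gielen, M. Lazar, and F. R. Wirth. An alternative converse Lyapunov theorem for discrete-time systems. *Systems & Control Letters*, 70, 2014.

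P. Giesl, S. Hafstein, and C. Kawan. Review on contraction analysis and computation of contraction metrics. arXiv:2203.01367, 2022.

K. Goebel and W. A. Kirk. *Topics in Metric Fixed Point Theory*. Cambridge University Press, 1990.

A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo. Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119, 2026.

S. Jaffe, A. Davydov, D. Lapsekili, A. Singh, and F. Bullo. Learning neural contracting dynamics: extended linearization and global guarantees. arXiv:2402.08090, 2024.

H. Li, X. Zhong, B. Hu, and H. Zhang. Neural contraction metrics with formal guarantees for discrete-time nonlinear dynamical systems. arXiv:2504.17102, 2025.

H. Li, X. Zhong, H. Cheng, B. Hu, and H. Zhang. Bridging control with neural network verifier alpha-beta-CROWN: a tutorial. arXiv:2605.26577, 2026.

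E. Lindenstrauss. Mean dimension, small entropy factors and an embedding theorem. *Publications Mathématiques de l'IHÉS*, 89, 1999.

W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica*, 34, 1998.

V. M. Preciado. Neurosymbolic synthesis of contraction metrics with certified verification. arXiv:2611.21247, 2026.

F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Mathematics*, 898, 1981.

D. N. Tran, B. S. Rüffer, and C. M. Kellett. Convergence properties for discrete-time nonlinear systems. *IEEE Transactions on Automatic Control*, 64, 2018.

B. Yi and I. R. Manchester. On the equivalence of contraction and Koopman approaches for nonlinear stability and control. arXiv:2103.15033, 2021.
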